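\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mm}{\mathrm{mm}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ang}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sign}{sign}

\title{Limits of Acceleration for Nearly Conservative Operators}
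\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mirror-free mirror prox method of Vyas and Bullins (2026) solves relatively smooth monotone variational inequalities at rate $O(1/K)$, up to an error floor $\delta$ that bounds the integrals of the operator around triangles. We study how far this rate can be improved, for the Euclidean mirror and in unrestricted dimension. Normalize the smoothness constant and the radius of the domain to one, and let $0<\delta\le 1/K$. For convex-concave min-max problems, the optimal error after $K$ operator evaluations is $\Theta(K^{-2}+\delta)$. For general monotone operators it is $K^{-2}+\sqrt{\delta/K}$, up to a factor $O(\sqrt{\ln(e/(K\delta))})$. Hence, for fixed $M\ge4$, reaching error $M\delta$ takes $\Theta(\delta^{-1/2})$ evaluations in the first case and $\Theta(\delta^{-1})$ in the second. The lower bounds hold for randomized methods and use Lipschitz operators.
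\end{abstract}

\section{Introduction}
Monotone variational inequalities (VIs) include both convex minimization and convex-concave games. Given a monotone operator $F$ on a convex set $\cz$, the task is to find $\hat z\in\cz$ with a small value of
\begin{equation}\label{eq:gap}
\Gap(\hat z)=\sup_{z\in\cz}\ang{F(z),\hat z-z}.
\end{equation}
Minimization is the case in which $F$ is a gradient, that is, a \emph{conservative} operator. The min-max problem
\begin{equation}\label{eq:minmax}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)
\end{equation}
is the case $F=(\nabla_xf,-\nabla_yf)$. Suppose that $F$ is $L$-Lipschitz and that $\cz$ has Euclidean radius $R$. The optimal error after $K$ evaluations is then of order $LR^2/K^2$ for minimization \citep{ny83,nesterov83}. It is of order $LR^2/K$ both for min-max problems and for general monotone VIs \citep{nemirovski04,ox21}.

\citet{vb26} measure how far an operator is from being conservative by its loop integrals. Suppose that the integral of $F$ around every triangle is at most $\delta$. With the Euclidean mirror, their Theorem~3.2, applied to $F/L$, gives mirror-free mirror prox (MFMP) the guarantee
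\begin{equation}\label{eq:vb}
\Gap(z_\out)=O\left(\frac{LR^2}{K}+\delta\right).
\end{equation}
At $\delta=0$ this is suboptimal by a factor of $K$. One might therefore hope for the bound $O(LR^2/K^2+\delta)$, that is, for \emph{accelerated convergence to the same error floor}.

We show that this bound is attainable for min-max problems and unattainable for monotone VIs. Our results concern the Euclidean mirror and unrestricted dimension. For $0<\delta\le LR^2/K$, where the first term of \eqref{eq:vb} dominates, they are as follows.
\begin{itemize}
\item For monotone operators, the optimal error is of order $LR^2/K^2+\sqrt{LR^2\delta/K}$, up to a factor $\sqrt{\ln(eLR^2/(K\delta))}$ in the second term (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item For min-max problems, the optimal error is $\Theta(LR^2/K^2+\delta)$ (Theorem~\ref{thm:mm}).
\item For fixed $M\ge4$, error $M\delta$ costs $\Theta(\sqrt{LR^2/\delta})$ evaluations for min-max problems and $\Theta(LR^2/\delta)$ for monotone VIs (Corollary~\ref{cor:sep}). No logarithm is lost in this quadratic separation.
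\end{itemize}
The upper bounds are short reductions to known methods. Our main contribution is the lower bounds, which hold against randomized methods.

\subsection{Applications}
Our results say how small the loop integrals must be for the rate $O(LR^2/K^2)$ to survive. For min-max problems the condition is $\delta=O(LR^2/K^2)$. For monotone operators it is $\delta=O(LR^2/K^3)$, up to a factor $\ln K$.

They also show that MFMP reaches its error floor with the optimal order of evaluations, although it does not accelerate. The strongly monotone variant MFMP-SM has a similar property. It needs a number of iterations linear in the condition number, up to a logarithm, and no method reaches a fixed multiple of its floor with a sublinear dependence (Theorem~\ref{thm:sm}).

The bounds extend to well-conditioned mirrors. Let $H$ be conservative, with $\|z-z'\|^2\le\ang{H(z)-H(z'),z-z'}\le\beta\|z-z'\|^2$ on $\cz$. Relative smoothness with respect to $H$ and with respect to the identity then agree up to the factor $\beta$. This covers, on bounded domains, the quartic mirror in Example~5.1 of \citet{vb26}.

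\subsection{Related Work}
The classical $\Omega(LR^2/K)$ lower bounds use bilinear couplings \citep{ox21}, whose loop integrals are of order $LR^2$. Once scaled to have loop integrals $\delta$, they give only $\Omega(\delta/K)$. Our min-max lower bound is larger by a factor of $K$. Acceleration is known when $F$ is given as the sum of a gradient and a Lipschitz monotone operator, with an oracle for each part \citep{clo17,lry26}. We assume no such decomposition. For general mirror maps, acceleration can fail even at $\delta=0$ \citep{dtab22,ao26}, which is why we study the Euclidean one.

The closest earlier work is on inexact oracles \citep{dgn14}. A nearly conservative operator is such an oracle (Lemma~\ref{lem:potential}), and Theorem~\ref{thm:upper} recovers the rate of the intermediate gradient method \citep{dgn13}. The lower bound of \citet{dgn14} on error accumulation does not apply here. It uses subgradients of nonsmooth functions, which are not relatively smooth, and smoothing the function produces a gradient, for which acceleration is possible. A hard instance for our class must be exactly monotone and smooth, and must defeat acceleration through small loop integrals alone.

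Our monotone instance adds a skew-symmetric term to a smoothed maximum \citep{nesterov05,gn15}. Our min-max instance is a smooth version of the classical game of naming the larger number. The min-max upper bound follows the principle that equilibria of a potential game are approximate equilibria of nearby games \citep{cop13}. We handle randomization by the robust zero-chains of \citet{ws16} and \citet{cdhs20}.

\section{Preliminaries}\label{sec:prelims}
All norms of vectors are Euclidean. As in \citet{vb26}, $\int_{z_a}^{z_b}F^\top dr$ is the integral of $F$ along a segment, and $\oint_{P_{z_az_bz_c}}F^\top dr$ is its integral around a triangle.

\begin{definition}[Nearly conservative instances]\label{def:class}
The class $\cf(L,R,\delta)$ consists of the pairs $(\cz,F)$, in any dimension, with the following properties. The set $\cz$ is compact and convex, contains $0$, and lies in the ball of radius $R$ about $0$. The operator $F$ is continuous, and for all $z_a,z_b,z_c\in\cz$,
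\begin{gather}
0\le\ang{F(z_b)-F(z_a),z_b-z_a}\le L\|z_b-z_a\|^2,\label{eq:smooth}\\
\Big|\oint_{P_{z_az_bz_c}}F^\top dr\Big|\le\delta.\label{eq:loop}
\end{gather}
The subclass $\cf_\mm(L,R,\delta)$ consists of the instances with $\cz=\mathcal X\times\mathcal Y$ and $F=(\nabla_xf,-\nabla_yf)$ for a continuously differentiable convex-concave $f$.
\end{definition}

Condition \eqref{eq:smooth} is monotonicity together with $L$-relative smoothness with respect to $H(z)=z$. We call an operator satisfying \eqref{eq:loop} \emph{$\delta$-conservative}. \citet{vb26} state this condition for all closed curves, but their proofs use only triangles. Some restriction is needed, since traversing a loop repeatedly multiplies its integral.

\begin{definition}[Optimal error]
A \emph{$K$-call method} knows $\cz$ and the parameters of the class. It evaluates $F$ at $K$ points of $\cz$ and returns $z_\out\in\cz$. Each point is a measurable function of the earlier answers and a random seed. We write
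\[
\ce(K)=\inf_{K\text{-call methods}}\ \sup_{\cf(L,R,\delta)}\mathbb E\,\Gap(z_\out),
\]
and define $\ce_\mm(K)$ in the same way from $\cf_\mm(L,R,\delta)$.
\end{definition}

The upper bounds use an approximate potential, which the methods never evaluate.

\begin{lemma}[Approximate potential]\label{lem:potential}
Let $(\cz,F)\in\cf(L,R,\delta)$ and $\varphi(z)=\int_0^zF^\top dr$. For all $z_a,z_b\in\cz$,
\[
-\delta\le\varphi(z_b)-\varphi(z_a)-\ang{F(z_a),z_b-z_a}\le\frac L2\|z_b-z_a\|^2+\delta.
\]
\end{lemma}

The existence of such a function $\varphi$ is much weaker than \eqref{eq:loop}. For example, the monotone operator $F(z)=z+\frac12(\tanh z_2,0)$ on $\R^2$ satisfies these inequalities with $\varphi=\frac12\|z\|^2$, $L=2$ and $\delta=\frac18$. Yet its integral around the triangle $(0,0),(r,0),(0,r)$ grows linearly in $r$. Our lower bounds must therefore control the line integrals themselves.

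We next recall how an operator can hide coordinates from a method. Let $\Pi_k$ set all rows of a matrix after the $k$th to zero. We use matrices with $s=1$ column for VIs and $s=2$ columns for min-max problems, with the Frobenius norm.

\begin{definition}[Robust zero-chain]
A continuous map $G:\R^{n\times s}\to\R^{n\times s}$ is an \emph{$\eta$-robust zero-chain} if, for each $k\le n$, we have $G(Z)=\Pi_kG(\Pi_kZ)$ whenever all entries in rows $k,\dots,n$ of $Z$ lie in $[-\eta,\eta]$.
\end{definition}

\begin{lemma}[Random embedding]\label{lem:embed}
Let $G$ be an $\eta$-robust zero-chain, $K<n$, and $d\ge n+2n^2r^2/\eta^2$. Consider a $K$-call method whose queries and output lie in the ball of radius $r$ in $\R^{d\times s}$. There is a matrix $U\in\R^{d\times n}$ with $U^\top U=I$ for which the following holds. If the method is run on $Z\mapsto UG(U^\top Z)$, then with probability at least $\frac12$ all entries in rows $K+1,\dots,n$ of $U^\top Z_\out$ lie in $[-\eta,\eta]$.
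\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelims}.

\section{Rates for Monotone Operators}\label{sec:monotone}
An accelerated method run for $T$ steps accumulates an error of order $T\delta$. Algorithm~\ref{alg} limits this error by resetting the weights of a standard accelerated scheme \citep{tseng08} every $T$ steps. It keeps the proximal center $v$ from one epoch to the next.

\begin{algorithm}[H]
\KwIn{Operator $F$, constant $L$, epoch length $T$, number of epochs $N$.}
$v\gets0$\\
\For{$i=1$ \KwTo $N$}{
 $z\gets v$\\
 \For{$t=1$ \KwTo $T$}{
  $q\gets\frac{t-1}{t+1}z+\frac2{t+1}v$\\
  $v\gets\Proj_\cz\big(v-\frac t{2L}F(q)\big)$\\
  $z\gets\frac{t-1}{t+1}z+\frac2{t+1}v$
 }
 $z^i\gets z$
}
\Return{$z_\out=\frac1N\sum_{i=1}^Nz^i$}
\caption{Acceleration in Epochs}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:epochs}
On $\cf(L,R,\delta)$, the iterates of Algorithm~\ref{alg} satisfy, for all $z\in\cz$,
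\[
\frac1N\sum_{i=1}^N\varphi(z^i)-\varphi(z)\le\frac{2LR^2}{NT(T+1)}+2T\delta.
\]
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $K\ge1$ and $\delta\ge0$,
\[
\ce(K)\le\frac{4LR^2}{K^2}+7\sqrt{\frac{LR^2\delta}K}+3\delta.
\]
\end{theorem}

Up to a constant, this is never worse than \eqref{eq:vb}. Our main result shows that the middle term is necessary, up to a logarithm.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $K\ge1$ and $0<\delta\le LR^2/K$, and put $Q=LR^2/(K\delta)$. Then
\[
\ce(K)\ge10^{-4}\left(\frac{LR^2}{K^2}+\sqrt{\frac{LR^2\delta}{K\ln(eQ)}}\right).
\]
This holds even if $\cz$ is a ball and $F$ is monotone, $L$-Lipschitz and $\delta$-conservative on the whole space.
\end{theorem}

Now suppose that $F$ is also $m$-strongly monotone, with solution $z^*$. The recursion for MFMP-SM in Theorem~3.4 of \citet{vb26}, applied to $F/L$, contracts $\|z-z^*\|^2$ by the factor $L/(L+m)$ down to a floor of order $\delta/m$. At $\delta=0$, the dependence on $L/m$ can be improved to $\sqrt{L/m}$. No such improvement is available for reaching a positive floor.

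\begin{theorem}[Strongly monotone operators]\label{thm:sm}
For every $M\ge1$ there is a constant $C_M$ with the following property. Let $m,\delta>0$, $R^2\ge C_M\delta/m$ and $1\le K\le L/(C_Mm)$. For every $K$-call method there is an $m$-strongly monotone instance in $\cf(L,R,\delta)$ on which $\|z_\out-z^*\|^2\ge M\delta/m$ with probability at least $\frac12$.
\end{theorem}

The hard instances are described in Section~\ref{sec:examples}, and the proofs are in Appendix~\ref{app:monotone}.

\section{Nearly conservative min-max optimization}\label{sec:mm}
For problem \eqref{eq:minmax}, small loop integrals force the objective to be nearly separable.

\begin{lemma}[Near separability]\label{lem:sep}
On $\cf_\mm(L,R,\delta)$, for all $x,x'\in\mathcal X$ and $y,y'\in\mathcal Y$,
\[
|f(x',y)+f(x,y')-f(x,y)-f(x',y')|\le\delta.
\]
\end{lemma}

Each player can therefore run an accelerated method against a fixed opponent, and the error $\delta$ does not accumulate. The next theorem shows that nothing improves on this, beyond a constant factor, until $K$ reaches $LR^2/\delta$.

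\begin{theorem}[Optimal min-max rate]\label{thm:mm}
For all $K\ge2$ and $\delta\ge0$,
\[
10^{-6}\left(\frac{LR^2}{K^2}+\min\Big\{\delta,\frac{LR^2}K\Big\}\right)\le\ce_\mm(K)\le\frac{9LR^2}{K^2}+2\delta.
\]
The lower bound holds even if $\mathcal X$ and $\mathcal Y$ are balls and $\nabla f$ is $L$-Lipschitz.
\end{theorem}

Thus the optimal min-max error has a plateau: it is of order $\delta$ for all $K$ between $\sqrt{LR^2/\delta}$ and $LR^2/\delta$. For monotone operators, the optimal error comes down to this level only at the end of the plateau.

\begin{corollary}[Quadratic separation]\label{cor:sep}
Fix $M\ge4$. As $LR^2/\delta\to\infty$, the least $K$ with $\ce_\mm(K)\le M\delta$ is $\Theta(\sqrt{LR^2/\delta})$, and the least $K$ with $\ce(K)\le M\delta$ is $\Theta(LR^2/\delta)$. The constants depend only on $M$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:mm}. For the second, Theorem~\ref{thm:upper} gives $\ce(K)\le4\delta$ when $K\ge64LR^2/\delta$. Theorem~\ref{thm:lower} gives $\ce(K)\ge10^{-4}\delta\sqrt{Q/\ln(eQ)}$, which exceeds $M\delta$ once $Q=LR^2/(K\delta)$ is larger than a constant depending on $M$.
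\end{proof}

If both classes are restricted to $L$-Lipschitz operators, the remaining range $\delta\ge LR^2/K$ is settled as well. Both optimal errors are then $\Theta(LR^2/K)$, by mirror prox \citep{nemirovski04} and Theorem~\ref{thm:mm}. Lemma~\ref{lem:sep} and Theorem~\ref{thm:mm} are proved in Appendix~\ref{app:mm}.

\section{Examples and Analysis}\label{sec:examples}
We now construct the hard instances. The essential point is that their Lipschitz constants and loop integrals do not grow with the length $n$ of the chain.

\subsection{Hard monotone operators}
Let $\Delta$ be the probability simplex on a finite set of \emph{options}, and let $S$ be a skew-symmetric matrix with entries in $[-1,1]$. For a vector $u$ of \emph{costs}, let $p_S(u)$ be the point $p\in\Delta$ with
\begin{equation}\label{eq:select}
\ang{u+(I+S)p,\,p'-p}\ge0\qquad\forall p'\in\Delta.
\end{equation}
It exists and is unique because $I+S$ is strongly monotone. For $S=0$, it is the gradient of the smoothed minimum $u\mapsto\min_{p\in\Delta}\{\ang{u,p}+\frac12\|p\|^2\}$.

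\begin{lemma}[Selection rule]\label{lem:select}
Let $p=p_S(u)$ and $p'=p_S(u')$.
\begin{enumerate}
\item[(a)] We have $-\ang{p-p',u-u'}\ge\|p-p'\|^2$. In particular, $p=p'$ if $u$ and $u'$ agree on the supports of $p$ and $p'$.
\item[(b)] If $p_\alpha>0$, then $\alpha$ indexes a smallest entry of $u+(I+S)p$, and $u_\alpha\le\min u+2$.
\end{enumerate}
\end{lemma}

Our first example is the usual conservative one. It keeps the coordinates in order by large offsets, and it accounts for the term $LR^2/K^2$.

\begin{example}\label{eg:cons}
For $x\in\R^n$, let $u_j(x)=x_j+3j$ and $G(x)=-p_0(u(x))$.
\end{example}

\begin{lemma}\label{lem:cons}
The operator in Example~\ref{eg:cons} is the $1$-Lipschitz gradient of a convex function, and it is a $\frac15$-robust zero-chain. At $\bar x=(4n,\dots,4n,n)$ we have $G(\bar x)=-e_n$.
\end{lemma}

The offsets force $\|\bar x\|$ to be of order $n^{3/2}$. In the next example, the matrix $S$ keeps the coordinates in order by giving priority to earlier ones, so tiny offsets suffice.

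\begin{example}\label{eg:mono}
Let $\theta\ge8$. For each $j\le n$ take four options, with costs
\[
u_{0,j}(x)=2x_j+\frac jn,\quad u_{1,j}(x)=x_j+5,\quad u_{2,j}(x)=3x_j+5,\quad u_{3,j}(x)=4\theta-x_j.
\]
Let $S_{(0,i),(0,j)}=\sign(i-j)$, and let all other entries of $S$ be zero. Write $u(x)=Ax+u(0)$ and define $G(x)=-A^\top p_S(u(x))$.
\end{example}

Only the options of type $0$ are non-conservative. Types $1$ and $2$ take over when the smallest coordinate is far from zero, and type $3$ takes over when some coordinate is very large. This confines the non-conservative behavior to a polytope, and within it to options whose constraints are nearly tight. Along a segment in the polytope, such a constraint can change quickly only near the endpoints.

\begin{lemma}\label{lem:mono}
The operator $G$ in Example~\ref{eg:mono} has the following properties.
\begin{enumerate}
\item[(a)] It is monotone and $15$-Lipschitz.
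\item[(b)] It is a $\frac1{5n}$-robust zero-chain.
\item[(c)] For each $j$, the point $\bar x^j=(\theta+3)\one-3e_j$ satisfies $G(\bar x^j)=-e_j$ and $\|\bar x^j\|\le2\theta\sqrt n$.
\item[(d)] It is $(500\ln\theta)$-conservative on $\R^n$.
\end{enumerate}
\end{lemma}

\subsection{A hard min-max problem}
In the next example, the minimizing player chooses a distribution $w$ over indices and looks for an index $j$ at which $y_j$ is still small. The maximizing player responds by raising $y_j$. A penalty $\sigma$ switches the interaction off when $y$ is large or oscillates.

\begin{example}\label{eg:mm}
Let $h(s)=\max_{0\le\tau\le1}\{\tau s-\tau^2/2\}$ and $(Bw)_i=\sum_{j\ge i}w_j$. For $x,y\in\R^n$, define
\begin{align*}
\sigma(y)&=\sum_{j\le n}(|y_j|-1)_+^2+\sum_{j<n}\Big(|y_j-y_{j+1}|-\frac1n\Big)_+^2,\qquad
\chi_j(y)=h\big(1-y_j-\sigma(y)\big),\\
g(x,y)&=\min_{w\in\Delta}\Big\{\frac12\|Bw\|^2-\ang{x,Bw}+\sum_{j\le n}w_j\Big(\frac j{10n}-\chi_j(y)\Big)\Big\}-\sigma(y).
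\end{align*}
For $U\in\R^{d\times n}$ with $U^\top U=I$, let $f_U(x,y)=\frac12\|x\|^2+g(U^\top x,U^\top y)$ on $\R^d\times\R^d$, and let $F_U=(\nabla_xf_U,-\nabla_yf_U)$.
\end{example}

\begin{lemma}\label{lem:mm}
Example~\ref{eg:mm} has the following properties.
\begin{enumerate}
\item[(a)] The function $f_U$ is convex-concave, and $F_U$ is $2000$-Lipschitz.
\item[(b)] The map $(\nabla_xg,-\nabla_yg)$ is a $\frac1{40n}$-robust zero-chain on $\R^{n\times2}$.
\item[(c)] With $\bar y_j=1-\frac j{2n}$, we have $F_U(U\one,U\bar y)=(0,-\frac12Ue_n)$.
\item[(d)] The operator $F_U$ is $84$-conservative on $\R^d\times\R^d$.
\end{enumerate}
\end{lemma}

The lemmas of this section are proved in Appendix~\ref{app:examples}, independently of Sections~\ref{sec:monotone} and~\ref{sec:mm}.

\section{Conclusion}
In Euclidean geometry and high dimension, small loop integrals allow accelerated convergence to the error floor for min-max problems, but only partial acceleration for monotone VIs. The two classes have the same optimal rate under a Lipschitz condition alone, so the parameter of \citet{vb26} detects a difference that the Lipschitz constant misses.

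We have not closed the factor $\sqrt{\ln(eQ)}$ between Theorems~\ref{thm:upper} and~\ref{thm:lower}. Our upper bound uses \eqref{eq:loop} only through Lemma~\ref{lem:potential}, so the slack may lie on either side. We have also not determined the rate for $\delta>LR^2/K$ when $F$ is relatively smooth but not Lipschitz.

\appendix

\section{Proofs for Section~\ref{sec:prelims}}\label{app:prelims}

\textbf{Proof of Lemma~\ref{lem:potential}}
\begin{proof}
By \eqref{eq:loop} for the triangle $0,z_a,z_b$, the difference $\varphi(z_b)-\varphi(z_a)$ is within $\delta$ of $\int_{z_a}^{z_b}F^\top dr$. Moreover,
\[
\int_{z_a}^{z_b}F^\top dr-\ang{F(z_a),z_b-z_a}=\int_0^1\ang{F(z_a+t(z_b-z_a))-F(z_a),z_b-z_a}dt.
\]
By \eqref{eq:smooth}, the integrand lies between $0$ and $Lt\|z_b-z_a\|^2$.
\end{proof}

\textbf{Proof of Lemma~\ref{lem:embed}}
\begin{proof}
Fix the seed, and draw $U$ uniformly among the matrices with orthonormal columns $U_1,\dots,U_n$. Consider an idealized run in which the $k$th query $Z_k$ receives the answer $U\Pi_kG(\Pi_kU^\top Z_k)$. Call its output $Z_{K+1}$. By induction, $Z_k$ is a function of $U_1,\dots,U_{k-1}$.

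Given these columns, each $U_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension $d-k+1$. Hence $\mathbb E\|Z_k^\top U_i\|^2\le r^2/(d-K)$. There are at most $n^2$ pairs $(k,i)$ with $k\le K+1$ and $k\le i\le n$. By Markov's inequality and a union bound, with probability at least $\frac12$ all of them satisfy $\|Z_k^\top U_i\|\le\eta$.

On this event, the zero-chain property shows that every idealized answer equals $UG(U^\top Z_k)$. The actual run then coincides with the idealized one, and its output has the claimed property. Averaging over the seed gives a fixed $U$ for which the probability is at least $\frac12$.
\end{proof}

\section{Proofs for Section~\ref{sec:monotone}}\label{app:monotone}

\textbf{Proof of Lemma~\ref{lem:epochs}}
\begin{proof}
Consider one epoch, with iterates $q_t,v_t,z_t$. Put $a_t=t/2$ and $A_t=t(t+1)/4$. Then $a_t^2\le A_t=A_{t-1}+a_t$, and
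\[
A_tz_t=A_{t-1}z_{t-1}+a_tv_t,\qquad z_t-q_t=\frac{a_t}{A_t}(v_t-v_{t-1}).
\]
Let $\ell_t(z)=\varphi(q_t)+\ang{F(q_t),z-q_t}$. The point $v_t$ minimizes the $L$-strongly convex function $a_t\ell_t+\frac L2\|\cdot-v_{t-1}\|^2$ over $\cz$. Using first the upper bound in Lemma~\ref{lem:potential} and then this fact, we obtain
\begin{align*}
A_t\varphi(z_t)&\le A_{t-1}\ell_t(z_{t-1})+a_t\ell_t(v_t)+\frac L2\|v_t-v_{t-1}\|^2+A_t\delta\\
&\le A_{t-1}\ell_t(z_{t-1})+a_t\ell_t(z)+\frac L2\big(\|z-v_{t-1}\|^2-\|z-v_t\|^2\big)+A_t\delta.
\end{align*}
The lower bound in Lemma~\ref{lem:potential} gives $\ell_t\le\varphi+\delta$. Summing over $t$ therefore yields
\[
A_T\big(\varphi(z_T)-\varphi(z)\big)\le\frac L2\big(\|z-v_0\|^2-\|z-v_T\|^2\big)+2TA_T\delta.
\]
Each epoch starts from the last center of the preceding one, so the distances telescope over the epochs to at most $\|z\|^2\le R^2$. Dividing by $NA_T$ proves the lemma.
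\end{proof}

\textbf{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Lemma~\ref{lem:potential} gives $\ang{F(z),z^i-z}\le\varphi(z^i)-\varphi(z)+\delta$. Let $1\le T\le K$ and $N=\lfloor K/T\rfloor\ge K/(2T)$. Averaging over $i$ and applying Lemma~\ref{lem:epochs}, we get
\[
\Gap(z_\out)\le\frac{4LR^2}{KT}+3T\delta.
\]
Take $T=\min\{K,\lceil\sqrt{LR^2/(K\delta)}\,\rceil\}$, with $T=K$ if $\delta=0$.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
For a monotone operator $G$ on $\R^n$ and $a,\gamma>0$, consider
\begin{equation}\label{eq:scale}
F(z)=\frac\gamma a\,UG(U^\top z/a).
\end{equation}
This operator is monotone. The Lipschitz bound of $G$ is multiplied by $\gamma/a^2$, and its loop bound by $\gamma$. For $\bar z=aU\bar x$ we have
\[
\ang{F(\bar z),z-\bar z}=\gamma\ang{G(\bar x),U^\top z/a-\bar x}.
\]
Let $n=K+1\le2K$, and let $\cz$ be the ball of radius $R$ in sufficiently high dimension. Suppose that $G$ is an $\eta$-robust zero-chain, that $G(\bar x)=-e_n$, and that $a\|\bar x\|\le R$. The gap is always nonnegative, so Lemma~\ref{lem:embed} provides, for every method, a matrix $U$ with
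\begin{equation}\label{eq:generic}
\mathbb E\,\Gap(z_\out)\ge\frac\gamma2(\bar x_n-\eta).
\end{equation}

First take Example~\ref{eg:cons}, with $a^2=R^2/(16n^3)$ and $\gamma=La^2$. Then $F$ is an $L$-Lipschitz gradient, and \eqref{eq:generic} is at least $\gamma n/4\ge LR^2/(256K^2)$.

Next take Example~\ref{eg:mono}, with
\[
\theta=8\sqrt{Q\ln(eQ)},\qquad a=\frac R{2\theta\sqrt n},\qquad\gamma=\frac{La^2}{15}=\frac{LR^2}{60\theta^2n}.
\]
Then $F$ is $L$-Lipschitz. Since $Q\ge1$, we have $\theta\ge8$ and $\ln\theta\le\ln8+\ln Q\le3\ln(eQ)$. By Lemma~\ref{lem:mono}(d), the loop integrals of $F$ are at most
\[
500\gamma\ln\theta\le\frac{500}{60}\cdot\frac{Q\delta\cdot3\ln(eQ)}{64Q\ln(eQ)}\le\delta.
\]
In this case \eqref{eq:generic} is at least
\[
\frac{\gamma\theta}4\ge\frac{LR^2}{480\theta K}=\frac1{3840}\sqrt{\frac{LR^2\delta}{K\ln(eQ)}}.
\]
The larger of the two lower bounds is at least their average.
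\end{proof}

\textbf{Proof of Theorem~\ref{thm:sm}}
\begin{proof}
Choose $\theta\ge8$ with $\theta/\ln\theta\ge80000M$, and put $C_M=960\theta$. Let
\[
n=2K,\qquad\gamma=\frac\delta{500\ln\theta},\qquad a^2=\frac\gamma{16\theta nm},\qquad r=2\theta a\sqrt n.
\]
Then $r^2=\theta\gamma/(4m)\le R^2$. On the ball of radius $r$, let $F$ be the sum of $mz$ and the operator \eqref{eq:scale} built from Example~\ref{eg:mono}. It is $m$-strongly monotone and $\delta$-conservative. Its Lipschitz constant is at most $15\gamma/a^2+m=480\theta Km+m\le L$.

Write $x^*=U^\top z^*/a$ and $\bar z^j=aU\bar x^j$. Monotonicity and Lemma~\ref{lem:mono}(c) give
\[
0\ge\ang{F(\bar z^j),z^*-\bar z^j}\ge\gamma(\theta-x_j^*)-2mr^2.
\]
Hence $x^*_j\ge\theta/2$ for every $j$. The term $mz$ does not depend on $U$, so it can be absorbed into the method, and Lemma~\ref{lem:embed} applies. For some $U$, with probability at least $\frac12$, the last $K$ coordinates of $U^\top z_\out/a$ are at most $\frac15$. On this event,
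\[
\|z_\out-z^*\|^2\ge a^2K\Big(\frac\theta2-\frac15\Big)^2\ge\frac{a^2K\theta^2}5=\frac{\theta\delta}{80000\,m\ln\theta}\ge\frac{M\delta}m.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:mm}}\label{app:mm}

\textbf{Proof of Lemma~\ref{lem:sep}}
\begin{proof}
Integrate $F$ around the rectangle $(x,y),(x',y),(x',y'),(x,y')$. A side on which $y$ is fixed contributes the increment of $f$, and a side on which $x$ is fixed contributes minus that increment. The total is $2[f(x',y)+f(x,y')-f(x,y)-f(x',y')]$. A diagonal splits the rectangle into two triangles, so the total is at most $2\delta$ in absolute value.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:mm}}
\begin{proof}
\emph{Upper bound.} Let $\varphi^0(x,y)=f(x,0)-f(0,y)$. Then $(\cz,\nabla\varphi^0)\in\cf(L,R,0)$, and one evaluation of $\nabla\varphi^0$ costs two evaluations of $F$. Run Algorithm~\ref{alg} on $\nabla\varphi^0$ with $N=1$ and $T=\lfloor K/2\rfloor$, and call the output $\hat z=(\hat x,\hat y)$. Convexity-concavity, Lemma~\ref{lem:sep} and Lemma~\ref{lem:epochs} give, for every $z=(x,y)\in\cz$,
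\begin{align*}
\ang{F(z),\hat z-z}&\le[f(\hat x,y)-f(x,y)]+[f(x,y)-f(x,\hat y)]\\
&\le\varphi^0(\hat z)-\varphi^0(z)+2\delta\le\frac{2LR^2}{T(T+1)}+2\delta.
\end{align*}
Finally, $T(T+1)\ge2K^2/9$ for $K\ge2$.

\emph{Lower bound.} Let $\mathcal X$ and $\mathcal Y$ be balls of radius $R/\sqrt2$. Example~\ref{eg:cons}, viewed as an objective that does not depend on $y$, gives $\ce_\mm(K)\ge LR^2/(512K^2)$ as in the proof of Theorem~\ref{thm:lower}.

For the second term, let
\[
n=K+1,\qquad a=\frac R{\sqrt{2n}},\qquad\gamma=\frac1{8000}\min\Big\{\delta,\frac{LR^2}K\Big\},\qquad f(z)=\gamma f_U(z/a).
\]
We have $2000\gamma/a^2\le L$ and $84\gamma\le\delta$. By Lemma~\ref{lem:mm}, the instance lies in $\cf_\mm(L,R,\delta)$ and has an $L$-Lipschitz gradient. The point $\bar z=a(U\one,U\bar y)$ is feasible, and for $z=(x,y)$,
\[
\ang{F(\bar z),z-\bar z}=\frac\gamma2\Big(\frac12-\frac{(U^\top y)_n}a\Big).
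\]
The term $\frac12\|x\|^2$ in $f_U$ does not depend on $U$, so Lemma~\ref{lem:embed} applies with $s=2$. For some $U$, the displayed quantity is at least $\gamma/5$ at $z=z_\out$ with probability at least $\frac12$. Hence $\ce_\mm(K)\ge\gamma/10$. Averaging the two lower bounds completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\textbf{Proof of Lemma~\ref{lem:select}}
\begin{proof}
Adding \eqref{eq:select} for $u$ and $u'$ gives $\ang{u-u'+(I+S)(p-p'),p-p'}\le0$. This is (a), since $S$ is skew-symmetric. By \eqref{eq:select}, $p$ minimizes over $\Delta$ the linear function with coefficient vector $u+(I+S)p$. This gives the first part of (b). The entries of $I+S$, and hence those of $(I+S)p$, lie in $[-1,1]$, which gives the second part.
\end{proof}

\textbf{Proof of Lemma~\ref{lem:cons}}
\begin{proof}
The operator is the gradient of the convex function $-\min_{p\in\Delta}\{\ang{u(x),p}+\frac12\|p\|^2\}$. It is $1$-Lipschitz by Lemma~\ref{lem:select}(a). Suppose that $|x_i|\le\frac15$ for $i\ge k$. Then $u_j>u_k+2$ for $j>k$, both at $x$ and at $\Pi_kx$. By Lemma~\ref{lem:select}, the selections at these two points are supported on $\{1,\dots,k\}$ and are equal. At $\bar x$ we have $u_n=4n$ and $u_j\ge4n+3$ for $j<n$, so the selection is $e_n$.
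\end{proof}

\textbf{Proof of Lemma~\ref{lem:mono}}
\begin{proof}
(a) We have $A^\top A=(4+1+9+1)I=15I$. Let $p,p'$ be the selections at $x,x'$. By Lemma~\ref{lem:select}(a),
\[
\ang{G(x)-G(x'),x-x'}\ge\|p-p'\|^2\ge\tfrac1{15}\|G(x)-G(x')\|^2.
\]
Both claims follow.

(b) Let $\eta=\frac1{5n}$, suppose that $|x_i|\le\eta$ for $i\ge k$, and let $j>k$. The entry of $u+(I+S)p$ at $(0,j)$ exceeds the entry at $(0,k)$ by
\[
2(x_j-x_k)+\frac{j-k}n+2\sum_{k<i\le j}p_{0,i}\ \ge\ \frac1n-4\eta\ >\ 0.
\]
So $p_{0,j}=0$. The other three options with index $j$ cost at least $5-3\eta$, which exceeds $3+2\eta\ge u_{0,k}+2$. They also receive no mass. Thus $p$ is supported on options with index at most $k$. The same holds at $\Pi_kx$, where these options have the same costs. By Lemma~\ref{lem:select}(a) the two selections agree, so $G(x)=\Pi_kG(\Pi_kx)$.

(c) At $\bar x^j$, the option $(1,j)$ costs $\theta+5$. Since $\theta\ge8$, every other option costs at least $\min\{\theta+8,2\theta,3\theta-3\}=\theta+8$. All mass is therefore on $(1,j)$, and $G(\bar x^j)=-e_j$. The norm bound follows from $\theta+3\le2\theta$.

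(d) The operator $G_0(x)=-A^\top p_0(u(x))$ is a gradient, so it suffices to bound the integral of $G-G_0$ along a segment.

We first locate the points where $G(x)\ne G_0(x)$. At such a point, $p=p_S(u(x))$ puts mass on some option $(0,j)$. Otherwise $Sp=0$, and $p$ would also solve \eqref{eq:select} with $S=0$. Lemma~\ref{lem:select}(b) then gives $u_{0,j}\le\min u+2$. Comparing with the options $(1,j)$ and $(2,j)$ yields $|x_j|\le7$. Therefore $-14\le u_{0,j}\le15$ and $-16\le\min u\le15$. It follows that $x$ lies in the polytope
\[
\mathcal C=\{x: u_\alpha(x)+16\ge0\text{ for all options }\alpha\},
\]
and that
\begin{equation}\label{eq:tight}
u_\alpha(x)+16\le33\quad\text{for every $\alpha$ in the support of $p_S(u(x))$ or $p_0(u(x))$.}
\end{equation}

Only the part of a segment inside $\mathcal C$ contributes to the integral. This part is itself a segment; parametrize it affinely as $x(t)$, $t\in[0,1]$. Each function $u_\alpha(x(t))+16$ is affine and nonnegative on $[0,1]$. Let $\beta_\alpha$ be its slope. We bound the slopes in two ways.
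\begin{itemize}
\item On $\mathcal C$ we have $-7\le x_i\le4\theta+16$ for all $i$. Hence $|\beta_\alpha|\le3(4\theta+23)\le33\theta$.
\item If $u_\alpha(x(t))+16\le33$, then nonnegativity at both endpoints gives $|\beta_\alpha|\le33/\min\{t,1-t\}$.
\end{itemize}
The integrand equals $-\ang{p_S-p_0,\beta}$, where both selections are probability vectors. Wherever it is nonzero, \eqref{eq:tight} applies. Consequently,
\[
\Big|\int(G-G_0)^\top dr\Big|\le66\int_0^1\min\Big\{\theta,\frac1{\min\{t,1-t\}}\Big\}dt=132\Big(1+\ln\frac\theta2\Big).
\]
A triangle has three sides, and $396(1+\ln(\theta/2))\le500\ln\theta$ for $\theta\ge8$.
\end{proof}

\textbf{Proof of Lemma~\ref{lem:mm}}
\begin{proof}
We begin with estimates on $\sigma$ and $\chi_j$. Let $Dy=(y_j-y_{j+1})_{j<n}$. The function $\sigma$ is the squared distance from $(y,Dy)$ to a box, and the map $y\mapsto(y,Dy)$ has norm at most $\sqrt5$. So $\sigma$ is convex, and $\nabla\sigma$ is $10$-Lipschitz. On the convex set $\mathcal D=\{\sigma\le4\}$,
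\begin{equation}\label{eq:D}
\|y\|_\infty\le3,\qquad\|Dy\|\le3,\qquad\|\nabla\sigma(y)\|\le4\sqrt5\le9.
\end{equation}
Put $\tau_j=h'(1-y_j-\sigma(y))\in[0,1]$, so that $\nabla\chi_j=-\tau_j(e_j+\nabla\sigma)$. Since $1-y_j-\sigma\le2+\sqrt\sigma-\sigma$, both $\chi_j$ and $\tau_j$ vanish where $\sigma\ge4$. As $h'$ is $1$-Lipschitz, \eqref{eq:D} shows that $\nabla\chi_j$ is Lipschitz on $\R^n$ with constant $(1+9)^2+10=110$.

Let $b(y)=(\chi_j(y)-\chi_{j-1}(y))_{j\le n}$, with $\chi_0=\tau_0=0$. On $\mathcal D$, the vector $(\tau_j-\tau_{j-1})_j$ has norm at most $1+\|Dy\|\le4$. The derivative of $b$ in a unit direction therefore has norm at most $2+9\cdot4=38$. It vanishes outside $\mathcal D$, so $b$ is $38$-Lipschitz.

The matrix $B$ is invertible, so the minimizer $w$ in the definition of $g$ is unique. By Danskin's theorem,
\begin{equation}\label{eq:grad}
\nabla_xg=-Bw,\qquad\nabla_yg=-\nabla\sigma-\sum_jw_j\nabla\chi_j.
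\end{equation}

(a) We can write
\[
f_U(x,y)=\min_{w\in\Delta}\Big\{\frac12\|x-UBw\|^2+\sum_jw_j\Big(\frac j{10n}-(\sigma+\chi_j)(U^\top y)\Big)\Big\}.
\]
The expression in braces is jointly convex in $(x,w)$, so $f_U$ is convex in $x$. The function
\[
(\sigma+\chi_j)(y)=\max_{0\le\tau\le1}\big\{(1-\tau)\sigma(y)+\tau(1-y_j)-\tau^2/2\big\}
\]
is convex. Hence $f_U$ is a minimum of concave functions of $y$, and so is concave in $y$.

We turn to the Lipschitz bound. Since $\sum_jw_j\chi_j=\ang{Bw,b}$ and $\sum_jjw_j=\ang{Bw,\one}$, the minimizer for $g(x,y)$ satisfies
\[
Bw=\Proj_{B\Delta}\Big(x+b(y)-\frac1{10n}\one\Big).
\]
Thus $Bw$ is a $39$-Lipschitz function of $(x,y)$. For fixed $w$, the vector $\sum_jw_j\nabla\chi_j(y)=\nabla b(y)^\top Bw$ is $110$-Lipschitz in $y$. For fixed $y$, it is $38$-Lipschitz in $Bw$. By \eqref{eq:grad}, the Lipschitz constant of $F_U$ is at most $1+39+10+110+38\cdot39\le2000$.

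(b) Let $\eta=\frac1{40n}$, and suppose that $|x_i|,|y_i|\le\eta$ for $i\ge k$. All terms of $\sigma$ with index $j\ge k$ vanish together with their gradients. So $\sigma$ and $\nabla\sigma$ are unchanged by $\Pi_k$, and $\nabla\sigma$ is supported on the first $k$ coordinates. The same then holds for $\chi_j$ and $\nabla\chi_j$ when $j\le k$.

Suppose that $w_j>0$ for some $j>k$. Moving mass from $j$ to $j-1$ changes the objective defining $g$ at the rate
\[
-(Bw)_j+x_j-\frac1{10n}+\chi_j-\chi_{j-1}\le3\eta-\frac1{10n}<0,
\]
where we used $|\chi_j-\chi_{j-1}|\le|y_j-y_{j-1}|\le2\eta$. This contradicts optimality. Hence $w$ is supported on $\{1,\dots,k\}$, both at $(x,y)$ and at its truncation. The two objectives agree on this face of $\Delta$, so the minimizers agree. The claim follows from \eqref{eq:grad}.

(c) At $\bar y$ we have $\sigma=0$, $\nabla\sigma=0$ and $\chi_j=j^2/(8n^2)$. The concave function $t/10-t^2/8$ attains its minimum over $[0,1]$ at $t=1$. Also $Be_n=\one$. So $w=e_n$ minimizes both terms in the formula for $f_U$ in (a). Since $\tau_n=\frac12$, the claim follows from \eqref{eq:grad}.

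(d) By \eqref{eq:grad},
\[
F_U(x,y)=\nabla\big[f_U(x,y)+2\sigma(U^\top y)\big]+\Big(0,\ 2U\sum_jw_j\nabla\chi_j(U^\top y)\Big).
\]
The first term contributes nothing to a loop integral. The second vanishes unless $U^\top y\in\mathcal D$. Given a segment, parametrize affinely by $[0,1]$ the part on which $\xi(t)=U^\top y(t)$ lies in $\mathcal D$. By \eqref{eq:D}, $|\dot\xi_j|\le6$ for every $j$. The function $\sigma(\xi(t))$ is convex with values in $[0,4]$, so its total variation is at most $8$. The integral of the second term along the segment is therefore bounded in absolute value by
\[
2\int_0^1\sum_jw_j\tau_j\Big(|\dot\xi_j|+\Big|\frac d{dt}\sigma(\xi(t))\Big|\Big)dt\le2(6+8)=28.
\]
Summing over the three sides of a triangle gives $84$.
\end{proof}

\end{document}
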